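# Revisiting the MIL Temperature Trade-Off: A Short Proof of a Corrected Generalization Bound for LSE Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple Instance Learning (MIL) classifies a slide by pooling the scores of its $N$ patches. Log-sum-exp (LSE) pooling moves from the mean to the maximum as its inverse temperature $\beta$ grows. For $n$ slides with locally dependent patches, the main theorem of Jafarinia et al. states that the generalization error is $\mathcal O((nN)^{-1/2}+n^{-1})$ for small $\beta$ and can be of order $n^{-1/2}$ for large $\beta$. However, the first half is false as printed: it omits the sampling error of the labels, and its constant must grow with $\beta$. We give a short, self-contained proof of the corrected theorem. With the labels held fixed, the error is $\mathcal O(e^{\beta/2}(nN)^{-1/2}+n^{-1})$ with high probability, uniformly over the model class. This holds for Lipschitz losses on finite classes, and for smooth losses on classes with integrable sup-norm entropy, such as multilayer perceptrons (MLPs) with bounded weights and inputs. The large-$\beta$ half holds unchanged, by an example with two hypotheses. Variants of that example show that both corrections are necessary.

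## 1 Introduction

A whole slide image is too large to process at once and usually carries a single label. MIL therefore cuts it into patches, scores each patch, and pools the scores. A classical pooling rule [1] for scores $q_1,\dots,q_N\in[0,1]$ is

$$\mathsf{LSE}_\beta(q_1,\dots,q_N)\triangleq\frac1\beta\log\Big(\frac1N\sum_{i=1}^Ne^{\beta q_i}\Big),\qquad \beta>0 .$$

Jafarinia et al. [2, Theorem 4] describe how $\beta$ affects generalization. Let $U$ and $M$ be the training-set averages of the largest and the median learned score in a slide. Their theorem asserts an error of $\mathcal O((nN)^{-1/2}+n^{-1})$ when $\beta\ll\log(N/2)/(U-M)$, and a possible error of order $n^{-1/2}$ when $\beta$ is far above this threshold.

Read literally, the first assertion is false, so we prove a corrected version. The main obstacle is that the fraction of positive slides in a sample fluctuates by $n^{-1/2}$, however many patches each slide contains. Once this fluctuation is separated out, the claimed rate holds for every bounded $\beta$, with no logarithmic loss. The reason is simple: the derivative of LSE is exactly a softmax average, and a softmax average is a ratio of two ordinary averages.

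Our contributions are:

- **A short proof of the corrected small-$\beta$ bound**, with explicit constants, for Lipschitz losses on finite classes and smooth losses on classes with integrable sup-norm entropy. Uniform convergence is proved as part of the argument.
- **An exactly solvable example for the large-$\beta$ assertion**, valid for all $\beta\ge2\log N$.
- **Counterexamples to the printed bound.** They show that the label term is needed, that the factor $e^{\beta/2}$ is optimal up to $\mathcal O(\beta)$ for $2\le\beta\le\log N$, and that the empirical gap $U-M$ does not control the rate.

## 2 Related Work

### 2.1 Generalization in MIL

The closest work is [2], whose argument is the only earlier one we know for this theorem. It uses five lemmas and a corollary, and it obtains uniformity by quoting a variance-sensitive inequality from Duchi and Namkoong [3, Eq. (2)]. We keep its data model and its plan of turning local dependence into a variance bound. Sabato and Tishby [4] bound the sample complexity of MIL for general hypothesis classes, with a polylogarithmic cost in the bag size.

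### 2.2 Sums of Random Exponentials

The transition between averaging and domination by the largest terms is classical in the random energy model [5]. Ben Arous, Bogachev and Molchanov [6] locate it for sums of i.i.d. random exponentials. Levien and GrandPre [7] use it to study the training dynamics of softmax pooling.

### 2.3 Importance Sampling and Chaining

Our tools are standard. Lemma 1 adapts the mean-square bound for self-normalized importance sampling, and its proof, from Agapiou et al. [8, Theorem 2.1] to locally dependent samples. Recovering a log-partition function from its derivative is thermodynamic integration [9]. The passage to infinite classes is Dudley's chaining [10] with Bernstein increments, as in [11].

## 3 Background: MIL Formulation

An example is a bag of patch features $x_1,\dots,x_N\in\mathcal X$ with a label $y\in[0,1]$. A *score function* is a measurable map $q:\mathcal X\to[0,1]$, such as an MLP followed by a sigmoid. Its prediction and loss are

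$$A_q\triangleq\mathsf{LSE}_\beta\big(q(x_1),\dots,q(x_N)\big),\qquad \ell_q\triangleq\mathcal L(y\|A_q).$$

Write $\ell_q^{(j)}$ for the loss on the $j$-th of $n$ training examples, and set $r_q(y)\triangleq\mathbb E[\ell_q\mid y]$. The generalization error splits as

$$\mathsf{GE}(q)\triangleq\mathbb E\ell_q-\frac1n\sum_{j=1}^n\ell_q^{(j)}
=\underbrace{\mathbb E\,r_q(y)-\frac1n\sum_{j=1}^nr_q(y_j)}_{\Lambda(q)}
+\underbrace{\frac1n\sum_{j=1}^n\big(r_q(y_j)-\ell_q^{(j)}\big)}_{G(q)} .$$

Thus $G$ is the generalization error when the expectation is taken over images with the labels held fixed. The *label term* $\Lambda$ depends on the sample only through its labels. For binary labels with population and sample frequencies $\pi$ and $\hat\pi$,

$$\Lambda(q)=(\pi-\hat\pi)\big(r_q(1)-r_q(0)\big).$$

## 4 Our Method

### 4.1 Theoretical Analysis

We state the results informally here. Appendix A contains the formal statements and complete proofs.

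**Theorem 1** ((Informal) Temperature and Generalization)**.** *Suppose that slides are i.i.d. and patches are locally dependent. Suppose also that either the loss is Lipschitz and the class is finite, or the loss is smooth and the class has integrable sup-norm entropy. Then, with high probability and uniformly over the class,*

$$\mathsf{GE}(q)=\Lambda(q)+\mathcal O\big(e^{\beta/2}(nN)^{-1/2}+n^{-1}\big).$$

*For $\beta\ge2\log N$, empirical risk minimization (ERM) can have error of order $n^{-1/2}$ even when $\Lambda\equiv0$.*

For bounded $\beta$, the rate printed in [2] therefore holds for $G$, and it holds for $\mathsf{GE}$ exactly when it holds for $\Lambda$. For finite classes, the formal version (Theorem 3) also recovers the threshold $\log(N/2)/(U-M)$, with population versions of $U$ and $M$.

**Theorem 2** ((Informal) Necessity of the Corrections)**.** *Even with independent patches, squared loss and two hypotheses, the bound fails if one drops $\Lambda$, drops the factor $e^{\beta/2}$, or replaces that factor by $e^{\mathcal O(\beta(U-M))}$ with the empirical $U$ and $M$.*

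### 4.2 Differentiating the Pooling Function

For a bounded function $h$ on $\mathcal X$, direct differentiation gives

$$\frac{d}{du}A_{q+uh}\Big|_{u=0}=\langle h\rangle_q\triangleq\frac{\sum_ih(x_i)e^{\beta q(x_i)}}{\sum_ie^{\beta q(x_i)}} .\tag{1}$$

The argument in [2] compares LSE with a softmax average through separate expansions at $\beta\to0$ and $\beta\to\infty$. It then bounds the individual softmax weights using order statistics.

Identity (1) is exact at every temperature, so it replaces both expansions. One second-moment computation for the numerator and denominator replaces the analysis of the weights. Taking $h=q$ controls a single hypothesis. Taking $h$ to be a difference of hypotheses controls the increments needed for an infinite class. Beyond elementary inequalities, we quote only Bernstein's inequality and the central limit theorem.

## 5 Conclusion and Discussion

At small $\beta$, LSE pooling averages out the randomness of locally dependent patches, but the randomness of the labels remains. One exact derivative is enough to prove this. Our bound for infinite classes needs a smooth loss, which the proof in [2] also assumes, and an explicit entropy condition in place of its unspecified regularity conditions. Remark 1 covers the remaining Lipschitz cases under the uniform inequality assumed there. As in [2], losses that are not Lipschitz, such as unclipped cross-entropy, fall outside the hypotheses. We do not treat the separate sensitivity theorem of [2].

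## A Theoretical Analysis

We first fix the data model and the model class. We then prove the main result, Theorem 3, and finish with the counterexamples.

### A.1 Data Generation Model

The training examples are $n$ independent copies of $(x_1,\dots,x_N,y)\sim P_0$, where $\mathcal X\subseteq\mathbb R^d$. Conditional expectations given $y$ refer to one fixed regular conditional distribution.

**Assumption 1** (Local Dependence, as in [2])**.** *The features $x_i$ and $x_k$ are independent whenever $|i-k|>B$.*

Only pairwise independence is required, and the patches need not be identically distributed.

For a score function $q$, let $U_q\triangleq\sup_xq(x)$. Let $M_q$ be the largest median of $q(x_I)$, where $I$ is uniform on $\{1,\dots,N\}$ and independent of the bag. Put $\kappa\triangleq2B+1$, and define $v,v_q>0$ by

$$v^2\triangleq\min\Big\{1,\frac{\kappa e^\beta}N\Big\},\qquad v_q^2\triangleq\min\Big\{v^2,\ \kappa\,e^{\beta(U_q-M_q)-\log(N/2)}\Big\}.$$

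The last exponent changes sign at $\beta=\log(N/2)/(U_q-M_q)$. Note that $v_{uq}\le v_q\le v$ for $u\in[0,1]$.

### A.2 Model Class and Training

Let $\mathcal Q$ be a class of score functions, and let $\hat q$ denote an empirical risk minimizer. Our upper bounds hold for all $q\in\mathcal Q$ at once, so they apply to any training algorithm.

The loss is bounded, and $a\mapsto\mathcal L(y\|a)$ is $L$-Lipschitz on $[0,1]$ for every $y$. We call it *smooth* if its derivative $\mathcal L'(y\|a)$ in $a$ exists and is also $L$-Lipschitz in $a$.

For $k\ge1$, let $\mathcal Q_k$ be a smallest set of score functions that approximates every member of $\mathcal Q$ to within $2^{-k}$ in sup norm. The class has *integrable sup-norm entropy* if

$$H\triangleq\sum_{k\ge1}2^{-k}\log|\mathcal Q_k|<\infty .$$

For example, take a fixed MLP architecture with Lipschitz activations, bounded inputs and $D$ bounded weights. The map from weights to score functions is Lipschitz in sup norm. A grid on the weights gives $\log|\mathcal Q_k|=\mathcal O(Dk)$, so $H$ is finite and independent of $n$, $N$ and $\beta$.

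### A.3 Generalization Bounds

**Theorem 3** (Temperature and Generalization)**.** *Let $\delta\in(0,1)$. Under Assumption 1, parts (a) and (b) hold for every $\beta>0$.*

*(a) Suppose $\mathcal Q$ is finite, and put $T=\log(2|\mathcal Q|/\delta)$. With probability at least $1-\delta$, every $q\in\mathcal Q$ satisfies*

$$|\mathsf{GE}(q)-\Lambda(q)|\le3L\Big(v_q\sqrt{T/n}+T/n\Big).$$

*(b) Suppose the loss is smooth and $H<\infty$, and put $T=2H+\log(8/\delta)$. With probability at least $1-\delta$, every $q\in\mathcal Q$ satisfies*

$$|\mathsf{GE}(q)-\Lambda(q)|\le18L\Big(v\sqrt{T/n}+T/n\Big).$$

*(c) For every $N\ge2$, there is a model with independent patches, squared loss, two hypotheses and $\Lambda\equiv0$ with the following property. For every $\beta\ge2\log N$ and $n\ge n_\delta$, with probability at least $1-\delta$,*

$$c_\delta\,n^{-1/2}\le\mathsf{GE}(\hat q)\le C_\delta\,n^{-1/2}.$$

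*The positive constants $c_\delta,C_\delta,n_\delta$ depend only on $\delta$.*

Since $U-M\le1$, part (c) covers the whole regime $\beta\gg\log(N/2)/(U-M)$ of [2].

*Proof of Theorem 3.* We measure fluctuations with the seminorm

$$\|X\|_*\triangleq\big\|X-\mathbb E[X\mid y]\big\|_{L^2},$$

which is the $L^2$ distance from $X$ to the functions of $y$.

**Lemma 1.** *For every score function $q$ and every bounded measurable $h$, we have $\|\langle h\rangle_q\|_*\le2v_q\|h\|_\infty$.*

*Proof.* Assume $\|h\|_\infty=1$, so that $|\langle h\rangle_q|\le1$. Put

$$w_i=e^{\beta q(x_i)},\qquad W=\frac1N\sum_iw_ih(x_i),\qquad Z=\frac1N\sum_iw_i,\qquad m=\mathbb EZ .$$

In either sum, each term is correlated with at most $\kappa$ terms. A covariance is at most the average of the two second moments, so

$$\mathsf{Var}\,W,\ \mathsf{Var}\,Z\le\frac\kappa{N^2}\sum_i\mathbb Ew_i^2\le\frac{\kappa e^{\beta U_q}m}{N}.$$

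Since $W=\langle h\rangle_qZ$, we have

$$\langle h\rangle_q-\frac{\mathbb EW}m=\frac{(W-\mathbb EW)-\langle h\rangle_q(Z-m)}m .$$

Hence $\|\langle h\rangle_q\|_*\le2\sqrt{\kappa e^{\beta U_q}/(Nm)}$. The claim follows from $m\ge1$, $m\ge\frac12e^{\beta M_q}$, and the trivial bound $\|\langle h\rangle_q\|_*\le1$. □

**Lemma 2.** *For all score functions $p$ and $q$:*

1. *$|\ell_q-\ell_p|\le L\|q-p\|_\infty$;*
2. *$\|\ell_q\|_*\le2Lv_q$;*
3. *if the loss is smooth, $\|\ell_q-\ell_p\|_*\le4Lv\|q-p\|_\infty$.*

*Proof.* Put $h=q-p$. Each $p+uh$ with $u\in[0,1]$ is a score function, and (1) gives

$$A_q-A_p=\int_0^1\langle h\rangle_{p+uh}\,du .$$

This proves the first claim.

Taking $p=0$, Minkowski's inequality and Lemma 1 give $\|A_q\|_*\le2v_q$. The second claim follows by comparing $\ell_q$ with $\mathcal L(y\|\mathbb E[A_q\mid y])$, which is a function of $y$.

For the third claim, write

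$$\ell_q-\ell_p=\int_0^1X_uV_u\,du,\qquad X_u=\mathcal L'(y\|A_{p+uh}),\quad V_u=\langle h\rangle_{p+uh}.$$

Here $|X_u|\le L$ and $|V_u|\le\|h\|_\infty$. The second claim, applied to $\mathcal L'$, gives $\|X_u\|_*\le2Lv$. With bars denoting conditional expectation given $y$, we have $XV-\bar X\bar V=X(V-\bar V)+\bar V(X-\bar X)$. Therefore

$$\|X_uV_u\|_*\le L\|V_u\|_*+\|h\|_\infty\|X_u\|_*\le4Lv\|h\|_\infty .$$

Integrating over $u$ finishes the proof. □

We use Bernstein's inequality [12, Theorem 2.10] in the following form. Let $\xi_1,\dots,\xi_n$ be i.i.d. and centered, with $|\xi_j|\le R$ and $\mathbb E\xi_j^2\le s^2$. For every $t>0$, with probability at least $1-2e^{-t}$,

$$\Big|\frac1n\sum_j\xi_j\Big|\le s\sqrt{2t/n}+Rt/n .\tag{2}$$

**Analysis for small $\beta$.** Recall that $\mathsf{GE}-\Lambda=G$. The zero score function has $G(0)=0$, because $\ell_0=\mathcal L(y\|0)$ is a function of $y$. By Lemma 2, $G(q)-G(p)$ is an average of $n$ i.i.d. centered variables, bounded by $2L\|q-p\|_\infty$ and with standard deviation $\|\ell_q-\ell_p\|_*$.

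For (a), take $p=0$ and apply (2) with $s=2Lv_q$, $R=2L$ and $t=T$. A union bound over $\mathcal Q$ gives the claim.

For (b), the third claim of Lemma 2 and (2) show that any fixed $p,q$ satisfy

$$|G(q)-G(p)|\le6L\|q-p\|_\infty\big(v\sqrt{t/n}+t/n\big)\tag{3}$$

with probability at least $1-2e^{-t}$. Set $\mathcal Q_0=\{0\}$ and $t_k=\log(2^{k+1}|\mathcal Q_k|^2/\delta)$. For each $k\ge1$, apply (3) with $t=t_k$ to all pairs in $\mathcal Q_k\times\mathcal Q_{k-1}$. There are at most $|\mathcal Q_k|^2$ such pairs, so the total failure probability is at most $\sum_{k\ge1}2^{-k}\delta=\delta$.

Given $q\in\mathcal Q$, choose $q^k\in\mathcal Q_k$ within $2^{-k}$ of $q$. Then $\|q^k-q^{k-1}\|_\infty\le3\cdot2^{-k}$, and $G(q^k)\to G(q)$ because $G$ is $2L$-Lipschitz. Outside the failure event, telescoping gives

$$|G(q)|\le18L\sum_{k\ge1}2^{-k}\big(v\sqrt{t_k/n}+t_k/n\big)\le18L\big(v\sqrt{T/n}+T/n\big).$$

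The last step uses Jensen's inequality and $\sum_{k\ge1}2^{-k}t_k=T$.

**Analysis for large $\beta$.** Take $\mathcal X=\{-1,0,1\}$, the squared loss, and the two hypotheses $q_\pm(x)=\mathbf 1\{x=\pm1\}$. Each is a single neuron, namely $\pm x$ clipped to $[0,1]$. A bag with $S$ scores equal to one has prediction

$$\varphi(S)=\beta^{-1}\log(1+\lambda S),\qquad\lambda=(e^\beta-1)/N .$$

Let $x_1$ be a fair sign, let all other patches be $0$, and let $y\equiv1$. Then $\Lambda\equiv0$ and

$$\ell_{q_\pm}=1-c\,\mathbf 1\{x_1=\pm1\},\qquad c=1-(1-\varphi(1))^2 .\tag{4}$$

For $\beta\ge2\log N$, we have $1\ge\varphi(1)\ge1-\beta^{-1}\log N\ge\frac12$, so $c\in[\frac34,1]$.

Let $\hat p$ be the fraction of training bags with $x_1=1$. ERM selects the more frequent sign, which gives

$$\mathsf{GE}(\hat q)=c\,\big|\hat p-\tfrac12\big| .$$

The law of $\hat p$ depends only on $n$, and $2\sqrt n(\hat p-\frac12)$ converges in law to a standard normal variable. This proves (c). □

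**Remark 1** (Other classes)**.** For any Lipschitz loss, Lemma 2 and the law of total variance give

$$\mathsf{Var}\,\ell_q\le\mathsf{Var}\,r_q(y)+4L^2v_q^2 .$$

Lemma 4 of [2] omits the contribution of the label. Suppose, as [2] does, that the class satisfies $\mathsf{GE}(q)\le C_1\sqrt{\mathsf{Var}(\ell_q)/n}+C_2/n$ uniformly with high probability. Substitution then gives

$$\mathsf{GE}(q)\le C_1\frac{\sqrt{\mathsf{Var}\,r_q(y)}+2Lv_q}{\sqrt n}+\frac{C_2}n ,$$

with no need for smoothness or chaining.

**Remark 2** (Dependence through the label)**.** If Assumption 1 holds only conditionally on $y$, run the proof of Lemma 1 under $P_0(\cdot\mid y)$ and use $m\ge1$. Parts (a) and (b) then hold with $v$ in place of $v_q$.

### A.4 Necessity of the Corrections

Here $U$ and $M$ are the empirical quantities of [2]: the training-set averages of $\max_i\hat q(x_i)$ and $\operatorname{median}_i\hat q(x_i)$.

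**Theorem 4** (Counterexamples)**.** *Let $N\ge8$, and take $\mathcal Q=\{q_+,q_-\}$ with the squared loss. For each statement below, there is a distribution with independent patches under which it holds with probability at least $0.15$ for all sufficiently large $n$.*

*(i) For $\beta=1$: $\ \mathsf{GE}(\hat q)\ge\dfrac1{8\sqrt n}$.*

*(ii) For any given $\beta\in[2,\log N]$: $\ \Lambda\equiv0$ and $\mathsf{GE}(\hat q)\ge\dfrac{\sqrt{e^\beta-1}}{8\beta\sqrt{nN}}$.*

*(iii) For $\beta=2\log N$: $\ \Lambda\equiv0$, $\ \beta(U-M)\le3$, and $\mathsf{GE}(\hat q)\ge\dfrac1{2\sqrt{n\log N}}$.*

Let $N\to\infty$ with $n\ge N$ sufficiently large, and take $\beta=\sqrt{\log N}$ in (ii). All three cases then satisfy $\beta\ll\log(N/2)/(U-M)$, and all three violate the bound $\mathcal O((nN)^{-1/2}+n^{-1})$.

*Proof of Theorem 4.* By the central limit theorem, a fixed $q$ with $\mathsf{Var}\,\ell_q>0$ satisfies $\mathsf{GE}(q)\ge\sqrt{\mathsf{Var}(\ell_q)/n}$ with probability tending to $\mathbb P(\mathcal N(0,1)\ge1)>0.15$. In each case we show that $\mathsf{GE}(\hat q)\ge\mathsf{GE}(q_+)$ and bound $\mathsf{Var}\,\ell_{q_+}$ from below. Patches that are not mentioned equal $0$.

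**The label term.** Let $x_1$ be a fair sign and let $y=\max_iq_+(x_i)$, which is the usual MIL labeling. Put $a=\varphi(1)$, so that $0<a\le(e-1)/N\le\frac12$. Then

$$\ell_{q_+}=(1-a)^2y<y+a^2(1-y)=\ell_{q_-}.$$

Hence $\hat q=q_+$, and $\mathsf{Var}\,\ell_{q_+}=(1-a)^4/4\ge1/64$. This proves (i).

In the other two cases, $y\equiv1$ and the distribution is symmetric in the two signs. Thus $\Lambda\equiv0$ and the two hypotheses have equal population risk, which gives $\mathsf{GE}(\hat q)\ge\mathsf{GE}(q_+)$.

**Growth in $\beta$.** Here $1/N\le\lambda\le1$. Let the first $k=\lceil1/\lambda\rceil\le N$ patches be independent fair signs, so that $1\le\lambda k\le2$. Then $\ell_{q_+}=(1-\varphi(S))^2$ with $S\sim\mathrm{Bin}(k,\frac12)$.

On $[0,k]$, we have $\varphi\le\frac12\log3<0.55$ and $\varphi'\ge\lambda/(3\beta)$. The derivative of $(1-\varphi)^2$ is therefore at most $-\lambda/(4\beta)$. Using $\mathsf{Var}\,X=\frac12\mathbb E(X-X')^2$ for an independent copy $X'$, we obtain

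$$\mathsf{Var}\,\ell_{q_+}\ge\Big(\frac\lambda{4\beta}\Big)^2\frac k4\ge\frac\lambda{64\beta^2}.$$

This proves (ii).

**The empirical gap.** Put $\varepsilon=1/\log N<\frac12$. Let $x_1$ take each of the values $\pm1$ with probability $\varepsilon$, and the value $0$ otherwise. Then $M=0$ and $U\to\varepsilon$ in probability as $n\to\infty$, so $\beta(U-M)\to2$. Formula (4) still applies, and it gives

$$\mathsf{Var}\,\ell_{q_+}=c^2\varepsilon(1-\varepsilon)\ge\varepsilon/4 .$$

This proves (iii). □
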